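# The Number of Equations That Make a Given Input the Simplest Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a random $d\times n$ matrix of zeros and ones, with $d<n$, and let $y=Ax$. Donoho, Kakavand and Mammen proposed recovering $x$ as the solution of least Kolmogorov complexity $K$. They showed that this succeeds when $K(x)$ is below about $d/2$, and fails for some input of complexity about $d\log n$. This paper determines the number of equations needed by each individual input. Let $\rho(v)$ be the largest probability with which a random subset sum of the coordinates of $v$ takes a given value. We show that the recovery of $x$ has a sharp threshold at
$$d^*(x)=\max_{z\ne x}\frac{K(x)-K(z)}{\log (1/\rho(x-z))}.$$
Below the threshold, every decoder with a short description fails as well. The result holds for all integer inputs, provided that $\log n$ and the bit length of the entries are $d^{o(1)}$. For inputs drawn from an arbitrary distribution, we show that the union bound gives the true threshold. Finally, we prove that designing the binary matrix for the distribution, even adaptively, saves at most a factor $2-\log d/\log n+o(1)$ in the number of equations, and that this factor is attained.

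## I. INTRODUCTION

In coin weighing, pooled testing and compressed sensing with on-off masks, each measurement is the sum of a subset of the unknowns. There are fewer measurements than unknowns, so some principle is needed to choose among the solutions. Donoho, Kakavand and Mammen [1] studied a principle that requires no model of the input: choose the solution with the shortest program. They bounded the complexity up to which this works for all inputs. They also pointed out that their converse is loose by a logarithmic factor, and that it concerns only one input.

Someone who has a particular signal to measure needs the answer to a finer question. How many equations does this input need? Its complexity does not settle the matter. We will see two inputs of the same complexity, each taking four values, one of which needs twice as many equations as the other. The information carried by a subset sum depends on the arithmetic of the input, and the input may combine arithmetic structure with any other regularity that a program can describe.

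Nevertheless, a single formula answers the question. Think of a vector $z$ as a rival to $x$. The rival starts with an advantage of $K(x)-K(z)$ bits, and each equation removes $\log(1/\rho(x-z))$ bits of this advantage. The input is recovered when the last advantage is gone, and not earlier. The second half of this statement is the hard one. The rival itself will almost never satisfy the equations, so its advantage has to be converted into a different vector that does.

Section II fixes the notation and defines the threshold of an input. Section III proves that the threshold is sharp and finds the complexity of the simplest solution on both sides of it. It also treats inputs drawn from an arbitrary distribution, with an explicit formula when the coordinates are independent and identically distributed. Section IV determines how much can be gained by designing the matrix or choosing its rows adaptively. When $d=n^{1-o(1)}$, there is no first-order gain for any distribution. Section V compares these results with earlier work.

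## II. PRELIMINARIES

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. As in [1], $K$ denotes prefix Kolmogorov complexity given $n$, for a fixed universal machine. It is finite exactly on the *dyadic* vectors, whose coordinates have terminating binary expansions. We use three standard facts; see [2].

- (K1) $\sum_x2^{-K(x\mid s)}\le1$. In particular, at most $2^k$ vectors have complexity at most $k$.
- (K2) $K(x\mid s)\le K(u\mid s)+K(x\mid u,s)+O(1)$.
- (K3) If $q(x\mid s)\geq 0$ can be computably approximated from below and $\sum_xq(x\mid s)\le1$, then $q(x\mid s)\le2^{-K(x\mid s)+O(1)}$.

The *minimum Kolmogorov complexity solution* (MKCS) of [1] is
$$\hat x=\arg\min\{K(z):Az=y\},$$
where $z$ ranges over all dyadic vectors. We say that MKCS *recovers* $x$ if $x$ is the unique minimizer. A *random binary matrix* has independent entries, uniform on $\{0,1\}$.

Fix an integer $b\ge2$ with $d<n\le2^b$. The inputs are the elements of
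$$\mathcal X=\{x\in\mathbb Z^n:|x_i|\le2^b\text{ for all }i\}.$$
Our results are stated in terms of
$$\varepsilon=c_1\frac{\log b}{\log d},\qquad \tau=\frac d{\log d},$$
and we assume throughout that $\varepsilon\le1/2$. Note that $\varepsilon\to0$ whenever $b=d^{o(1)}$. For example, $\varepsilon=O(\log\log d/\log d)$ if $2^b$ is polynomial in $d$.

The constants $c_i$, and those implied by $O(\cdot)$, depend at most on the universal machine unless stated otherwise. The constant $c_1$ is chosen last and is large. The assumption $\varepsilon\le1/2$ then ensures that $d$ is large, that $b\le d^{1/40}$, and that each term of size $O(b\sqrt d)$ below is at most $\tau$. Also, $\varepsilon d\ge c_1\tau$.

Let $\xi$ be uniform on $\{0,1\}^n$. For a vector $v$, put
$$\rho(v)=\max_aP\{\xi\cdot v=a\},\qquad h(v)=\log\frac1{\rho(v)}.$$
Thus $h(0)=0$. If $v\in\mathbb Z^n$ has $s\ge1$ nonzero coordinates, then
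$$\max\{1,\tfrac12\log s\}\le h(v)\le H(\xi\cdot v)\le\log\|v\|+O(1),\tag{1}$$
where $H$ is Shannon entropy. The first inequality follows from Erdős's bound $\rho(v)\le\binom s{\lfloor s/2\rfloor}2^{-s}$ [3]. The last is the usual bound on the entropy of an integer variable with given variance. If $v$ is a difference of two inputs, then counting the possible values of $\xi\cdot v$ gives $h(v)\le3b$.

*Definition 1:* For $x\in\mathcal X$ and $t\ge0$, let
$$\Phi_x(t)=\min_{z\in\mathcal X}\{K(z)+t\,h(x-z)\}.$$
The *threshold* $d^*(x)$ is the least $t\geq 0$ for which $\Phi_x(t)=K(x)$. Equivalently,
$$d^*(x)=\max_{z\in\mathcal X,\ z\ne x}\frac{(K(x)-K(z))_+}{h(x-z)}.$$

Thus $\Phi_x$ trades the complexity of an approximation against an arithmetic measure of its error. The threshold is the point at which $x$ becomes its own best approximation. Neither quantity involves a matrix.

## III. RECOVERY FOR RANDOM BINARY MATRICES

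In this section the input is fixed and the matrix is then drawn at random. Our main result describes the simplest solution for every input, on both sides of the threshold.

*Theorem 1:* Let $x\in\mathcal X$, let $A$ be a random binary $d\times n$ matrix, and let $y=Ax$. With probability at least $1-5\cdot2^{-\tau}$, the following statements hold.

(i) $\Phi_x((1-\varepsilon)d)\le K(\hat x)\le\Phi_x((1+\varepsilon)d)$.

(ii) If $d^*(x)\le(1-\varepsilon)d$, then MKCS recovers $x$. If $d^*(x)>(1+\varepsilon)d$, then some solution is strictly simpler than $x$.

(iii) $K(x\mid A,y)\ge K(x)-\Phi_x((1+\varepsilon)d)$.

Since $h\ge1$ on nonzero vectors, the right side of (iii) is at least $d^*(x)-(1+\varepsilon)d$. So if $\varepsilon\to0$ and $d$ is below the threshold by a fixed proportion, no program of length $o(d)$ finds $x$ from $(A,y)$.

We first prove the direct part, which consists of the lower bound in (i) and the first statement of (ii). It rests on two lemmas. The first says that an object with many descriptions has a shorter one. It is due to Vereshchagin and Vitányi [4, Theorem 2 and its proof], and we include a proof of the form that we use.

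*Lemma 1:* Let $\mathcal U$ be a finite set with $\log\log(4|\mathcal U|)=O(b)$, and consider a decidable relation between vectors and elements of $\mathcal U$. Suppose that the set, the relation, and integers $k\ge m\ge0$ are specified by $O(b)$ bits. If $u\in\mathcal U$ is related to at least $2^m$ vectors of complexity at most $k$, then it is related to a vector of complexity at most $k-m+O(b)$.

*Proof:* Let $p=2^{-m}\lceil\ln(4|\mathcal U|)\rceil$. If $p\ge1$, then $m=O(b)$ and there is nothing to prove. Otherwise, enumerate the vectors of complexity at most $k$, and keep some of them as they appear.

Suppose that $i$ vectors have appeared and $a$ have been kept. Let $c(u)$ count those among the $i$ vectors that are related to $u$. Call $u$ *uncovered* if no kept vector is related to it. Put
$$\Psi=\frac{a+p(2^k-i)}{4p2^k}+\sum_{u\text{ uncovered}}(1-p)^{2^m-c(u)}.$$
Initially $\Psi\le1/2$. Keeping the next vector with probability $p$ would leave $\Psi$ unchanged in expectation. We can therefore always make a computable choice that does not increase $\Psi$.

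It follows that at most $2p2^k$ vectors are kept, and that every $u$ with $c(u)\ge2^m$ is covered. A kept vector is described by the parameters and its position in the list of kept vectors. This takes $k-m+O(b)$ bits. ∎

*Lemma 2:* Let $x\in\mathcal X$, let $B$ be a random binary matrix with a given number $d'\le d$ of rows, and let $N(B)$ be the number of $z\in\mathcal X$ with $K(z)\le K(x)$ and $Bz=Bx$. Then
$$K(x\mid B,Bx)\le\log N(B)+O(b),\tag{2}$$
and with probability at least $1-2^{-\tau}$,
$$K(Bx\mid B)+K(x\mid B,Bx)\ge K(x)-\tau-O(b).\tag{3}$$

*Proof:* The numbers $b$ and $K(x)=O(nb)$ can be written in $O(b)$ bits. Given these, $B$ and $Bx$, one can enumerate the $N(B)$ vectors. Describing $x$ by its position gives (2).

Next, apply (K3) to $q(x\mid d')=E\,2^{-K(x\mid B)}$. This gives $E\,2^{-K(x\mid B)}\le2^{-K(x)+O(b)}$. By Markov's inequality, $K(x\mid B)\ge K(x)-\tau-O(b)$ with probability at least $1-2^{-\tau}$. Now (3) follows from (K2). ∎

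*Proof of the direct part of Theorem 1:* Let $B$ consist of the first $d_1=d-\lceil4\tau\rceil$ rows of $A$. Then
$$E\,N(B)\le\sum_{z\in\mathcal X,\ K(z)\le K(x)}2^{-d_1h(x-z)}.$$
Group the terms according to $j=\lceil d_1h(x-z)\rceil$. There are $2^{O(b)}$ groups.

Suppose that group $j$ has at least $2^m$ and fewer than $2^{m+1}$ members. Apply Lemma 1 with $\mathcal U=\mathcal X$ and $u=x$, relating $z$ to $u$ when $z\in\mathcal X$ and $\rho(u-z)^{d_1}\ge2^{-j}$. The resulting vector shows that
$$\Phi_x(d_1)\le K(x)-m+j+O(b).$$
The group contributes at most $2^{m-j+2}$ to the sum. Hence $E\,N(B)\le2^{K(x)-\Phi_x(d_1)+O(b)}$.

By Markov's inequality and Lemma 2, with probability at least $1-2\cdot2^{-\tau}$ we have $K(Bx\mid B)\ge\Phi_x(d_1)-2\tau-O(b)$. Apply (K3) to $q(u\mid B)=\sum_{z:Bz=u}2^{-K(z)}$. On this event we obtain
$$\sum_{z:\ Bz=Bx}2^{-K(z)}\le2^{-\Phi_x(d_1)+3\tau},\tag{4}$$
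where the sum is now over all dyadic vectors. There are two cases.

- Case 1: $d^*(x)\le d_1$. This includes the case $d^*(x)\le(1-\varepsilon)d$.

  Here $\Phi_x(d_1)=K(x)$. By (4), at most $2^{3\tau}$ vectors with $K(z)\le K(x)$ satisfy the first $d_1$ equations. Each such $z\ne x$ satisfies a new random equation with probability at most $1/2$ [1, Lemma 2]. So the remaining rows eliminate all of them with probability at least $1-2^{-\tau}$. Then MKCS recovers $x$, and $K(\hat x)=K(x)\ge\Phi_x((1-\varepsilon)d)$.

- Case 2: $d^*(x)>d_1$.

  Here the minimum defining $\Phi_x(d_1)$ is attained at some $z\ne x$, and $h(x-z)\ge1$. Since $d_1-(1-\varepsilon)d\ge3\tau$, (4) gives
  $$\Phi_x((1-\varepsilon)d)\le\Phi_x(d_1)-3\tau\le K(\hat x).$$

The total probability of failure is at most $3\cdot2^{-\tau}$. ∎

*A. Strong Converse*

The number $h(v)$ refers only to the most likely value of $\xi\cdot v$. For the converse we must describe *typical* values of $\xi\cdot v$ in about $h(v)$ bits each, to a decoder that does not know $v$. The next lemma makes this possible. It is an inverse Littlewood–Offord theorem in the sense of Tao and Vu [5] and Nguyen and Vu [6]. Its first step is the Fourier method of Halász [7].

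*Lemma 3:* Let $v\ne0$ be a difference of two elements of $\mathcal X$, and let $h=h(v)$. Then
$$v=v_0+\sum_{j=1}^rg_jw_j,$$
where $v_0$ is the restriction of $v$ to at most $\sqrt d$ coordinates, the $w_j$ are nonzero integer vectors, the $g_j$ are rational numbers of $O(b)$ bits, and
$$r\le\frac{20h}{\log d},\qquad\sum_{j=1}^r\log\|w_j\|\le h+c_2\,r\log b.\tag{5}$$

*Proof:* Write $\langle a\rangle$ for the distance from $a$ to the nearest integer. For $\omega\in\mathbb R/\mathbb Z$, let
$$R(\omega)=\Big(\sum_i\langle\omega v_i\rangle^2\Big)^{1/2}.$$
This function is even and subadditive. Put $\ell=h+1\le4b$ and $\Gamma=\{\omega:R(\omega)^2\le\ell\}$.

*Step 1: The set $\Gamma$ is large.* Fourier inversion gives
$$\rho(v)\le\int_0^1\prod_i|\cos\pi\omega v_i|\,d\omega\le\int_0^1e^{-R(\omega)^2}d\omega\le|\Gamma|+e^{-\ell}.$$
Since $e^{-\ell}\le\rho(v)/2$, we have $|\Gamma|\ge2^{-\ell}$.

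*Step 2: Few coordinates are ever far from an integer on $\Gamma$.* Let $\omega$ be random, with density proportional to $\exp(-R(\omega)/\sqrt\ell)$. The normalizing constant is at least $|\Gamma|/e\ge e^{-\ell-1}$. Hence
$$P\{R(\omega)\ge\sqrt\ell\,(\ell+1+s)\}\le e^{-s}\qquad(s\ge0),$$
and so $E\,R(\omega)^2=O(b^3)$.

A shift by any $\omega_0\in\Gamma$ changes this density by a factor of at most $e$. Therefore
$$\langle\omega_0v_i\rangle^2\le2E\langle\omega v_i\rangle^2+2E\langle(\omega+\omega_0)v_i\rangle^2\le(2+2e)E\langle\omega v_i\rangle^2.$$
The right side does not depend on $\omega_0$. Summing over $i$ gives
$$\sum_i\max_{\omega_0\in\Gamma}\langle\omega_0v_i\rangle^2=O(b^3).$$

Let $\eta=d^{-1/5}$. The number of coordinates with $\max_{\omega_0\in\Gamma}\langle\omega_0v_i\rangle>\eta$ is $O(b^3d^{2/5})\le\sqrt d$. Let $v_0$ be the restriction of $v$ to these coordinates, and let $v'=v-v_0$. If $v'=0$, we are done with $r=0$. Assume from now on that $v'\ne0$.

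*Step 3: A lattice containing $v'$.* For $\omega\in\Gamma$, take a real representative, let $m(\omega)$ be the integer vector nearest to $\omega v'$, and put $\phi(\omega)=\omega v'-m(\omega)$. The map $\phi$ is continuous on the compact set $\Gamma$, and
$$\|\phi(\omega)\|_\infty\le\eta,\qquad\|\phi(\omega)\|\le\sqrt\ell.$$

Let $V$ be the linear span of $\phi(\Gamma)$, and let $r=\dim V$. For small $\omega>0$ we have $\phi(\omega)=\omega v'$, so $v'\in V$. Consequently $V$ is spanned by the integer vectors $v'$ and $m(\omega)$. Thus $W=V\cap\mathbb Z^n$ is a lattice of rank $r$. Write $\det W$ for its covolume in $V$.

We claim that $r\le2b+1$. Otherwise there are linearly independent vectors $v',\phi(\omega_1),\dots,\phi(\omega_{2b+1})$, and their matrix has a nonzero minor of order $2b+2$. Column operations replace each $\phi(\omega_j)$ by $-m(\omega_j)$, so this minor is an integer. But $\|v'\|\le2^{2b}$, and Hadamard's inequality bounds the minor in absolute value by
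$$2^{2b}\big(\eta\sqrt{2b+2}\big)^{2b+1}<1.$$
This contradiction proves the claim.

*Step 4: A volume comparison.* Choose $u_1,\dots,u_r\in\phi(\Gamma)$ spanning a parallelepiped of maximal volume, and let $\Delta$ be that volume divided by $\det W$. By maximality and Cramer's rule, every element of $\phi(\Gamma)$ has the form $\sum_jt_ju_j$ with all $|t_j|\le1$.

Define a measure on $V$ by
$$\lambda(S)=\int_0^1\#\{m\in W:\omega v'-m\in S\}\,d\omega.$$
It gives mass 1 to a fundamental cell of $W$, and $\lambda(\phi(\Gamma))\ge|\Gamma|$. It is invariant under translation by $\mathbb Rv'+W$, and hence under the lattice generated by the $u_j$.

Computing the mass of a large ball with each of the two lattices shows that the cell $\{\sum_jt_ju_j:0\le t_j<1\}$ has mass $\Delta$. The set $\phi(\Gamma)$ is covered by $3^r$ lattice translates of this cell. Therefore
$$2^{-\ell}\le|\Gamma|\le3^r\Delta.\tag{6}$$

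We bound $\Delta$ in two ways. First, choose $r$ coordinates such that projection onto them is injective on $V$. This projection preserves ratios of volumes, and it maps $W$ to a sublattice of $\mathbb Z^r$, which has covolume at least 1. Hadamard's inequality gives $\Delta\le(\eta\sqrt r)^r$. By Step 3, $3\eta\sqrt r\le d^{-1/10}$. So (6) gives
$$r\le\frac{10\ell}{\log d}\le\frac{20h}{\log d}.$$
Second, $\Delta\le\ell^{r/2}/\det W$. So (6) gives $\det W\le(3\sqrt\ell)^r2^\ell$.

*Step 5: Short vectors.* By Minkowski's second theorem, $W$ contains linearly independent vectors $w_1,\dots,w_r$ with
$$\prod_j\|w_j\|\le r^{r/2}\det W\le(3\sqrt{r\ell})^r\,2^{h+1}.$$
This proves (5), which also shows that $\prod_j\|w_j\|\le2^{O(b)}$. Finally, write $v'=\sum_jg_jw_j$. By Cramer's rule, each $g_j$ is a ratio of integers of absolute value at most $\|v'\|\prod_j\|w_j\|\le2^{O(b)}$. ∎

We will also use a simple counting fact. For an integer $T\ge1$, a volume estimate shows that at most $(c_3T)^d$ points of $\mathbb Z^d$ have norm at most $T\sqrt d$. Given $d$ and $T$, each of them can thus be written in $d\log T+O(d)$ bits.

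*Lemma 4:* Let $x\ne z$ be elements of $\mathcal X$, and let $A$ be a random binary $d\times n$ matrix. With probability at least $1-2^{-\tau}$,
$$K(Ax\mid A,z)\le(1+\varepsilon/2)\,d\,h(x-z).$$

*Proof:* Apply Lemma 3 to $v=x-z$. Let $s_j$ be the sum of the coordinates of $w_j$. The variable $Z=(\xi\cdot w_j-s_j/2)/\|w_j\|$ satisfies $Ee^{tZ}\le e^{t^2/8}$ for all $t$, and hence $Ee^{Z^2}\le\sqrt2$. By Markov's inequality,
$$\|Aw_j-\lfloor s_j/2\rfloor\mathbf 1\|\le2\|w_j\|\sqrt d\quad\text{for all }j,$$
except with probability at most $r(\sqrt2/e)^d\le2^{-\tau}$.

To describe $Ax$, first write down $b$, $d$, $r$, $v_0$, and all the numbers $g_j$, $s_j$ and $\|w_j\|^2$. This takes $O(b\sqrt d)$ bits. Then write down the $r$ integer vectors just displayed. These data determine
$$Ax=Az+Av_0+\sum_jg_jAw_j.$$
By (5), their total length is at most
$$d\sum_j\log\|w_j\|+O(dr)+O(b\sqrt d)\le d\,h(v)\Big(1+O\Big(\frac{\log b}{\log d}\Big)\Big).$$
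The lemma follows when $c_1$ is large enough. ∎

*Proof of the converse part of Theorem 1:* Let $z$ attain the minimum defining $\Phi_x((1+\varepsilon)d)$. If $z=x$, then (iii) and the upper bound in (i) are trivial. Suppose that $z\ne x$.

With probability at least $1-2\cdot2^{-\tau}$, both Lemma 4 and (3) apply to $A$. The former gives
$$K(y\mid A)\le K(z)+(1+\varepsilon/2)d\,h(x-z)+O(1)\le\Phi_x((1+\varepsilon)d)-\varepsilon d/2+O(1).$$
Substituting this in (3), we get
$$K(x\mid A,y)\ge K(x)-\Phi_x((1+\varepsilon)d)+\tau.\tag{7}$$
This proves (iii).

Now apply Lemma 1 with $\mathcal U=\{(B,Bx'):B\in\{0,1\}^{d\times n},\ x'\in\mathcal X\}$, relating each system to its solutions. Together with (2) and (7), it gives
$$K(\hat x)\le K(x)-\log N(A)+O(b)\le K(x)-K(x\mid A,y)+O(b)\le\Phi_x((1+\varepsilon)d).$$
This is the upper bound in (i). If $d^*(x)>(1+\varepsilon)d$, the right side is less than $K(x)$, which completes (ii). ∎

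The threshold is easy to evaluate when the squared norm of the input is not much larger than its complexity.

*Corollary 1:* Suppose that $K(x)\to\infty$ and $b=K(x)^{o(1)}$. Then
$$d^*(x)\le(2+o(1))\frac{K(x)}{\log K(x)},$$
with equality if $\|x\|^2\le K(x)^{1+o(1)}$.

*Proof:* Write $k=K(x)$, and let $x-z$ have $s\ge1$ nonzero coordinates. If $s\le k/(b\log^2k)$, then $k-K(z)\le O(sb)=O(k/\log^2k)$, while $h(x-z)\geq 1$. Otherwise (1) gives $h(x-z)\ge(1/2-o(1))\log k$. This proves the upper bound. For the lower bound, take $z=0$ and use (1). ∎

Complexity alone does not determine the threshold. Let $u,u'\in\{0,1\}^n$ satisfy $K(u,u')\ge2n$, and take $b=O(\log n)$. By Corollary 1, the input $u+2u'$ has threshold $(4+o(1))n/\log n$.

The input $x=u+(n+1)u'$ has the same complexity up to $O(1)$, but its threshold is $(2+o(1))n/\log n$. Indeed, $Ax$ determines $Au$ and $Au'$ separately. With that many rows, MKCS recovers both $u$ and $u'$, so $K(x\mid A,Ax)=O(b)$ by (2), and Theorem 1(iii) gives the upper bound. The lower bound follows by taking $z=0$, since $h(x)\le H(\xi\cdot u)+H(\xi\cdot u')\le\log n+O(1)$.

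*B. Inputs Drawn from a Distribution*

Lemma 4 also settles the Bayesian form of the problem, whose statement does not involve Kolmogorov complexity. Let $\mu$ be any probability distribution on $\mathcal X$. For $\mu(x)>0$, put
$$d_\mu(x)=\min\Big\{t\ge0:\sum_{z\ne x}\mu(z)\rho(x-z)^t\le\mu(x)\Big\}.$$
This is the number of equations at which the union bound begins to guarantee recovery. A union bound can be very wasteful when the events are correlated. Here it is sharp for every $\mu$.

*Theorem 2:* Let $A$ be a random binary $d\times n$ matrix.

(i) If $d_\mu(x)\le(1-\varepsilon)d$, then $x$ is the unique most probable solution of $Az=Ax$ with probability at least $1-2^{-\tau}$.

(ii) Let $x$ be drawn from $\mu$, independently of $A$. For every decoder, the probability that $d_\mu(x)>(1+\varepsilon)d$ and the decoder returns $x$ is at most $4\cdot2^{-\tau}$.

*Proof:* Since $\rho\le1/2$ on nonzero vectors, for $d\ge d_\mu(x)$ the probability that some $z\ne x$ with $\mu(z)\ge\mu(x)$ is a solution is at most
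$$\sum_{z\ne x}\frac{\mu(z)}{\mu(x)}\rho(x-z)^d\le2^{-(d-d_\mu(x))}.\tag{8}$$
This proves (i).

For (ii), we use the standard device of comparison with an auxiliary distribution on the outputs. Put
$$Q_A(y)=\sum_z\mu(z)2^{-K(y\mid A,z)}.$$
By (K1), $\sum_yQ_A(y)\le1$. Fix $x$ with $d_\mu(x)>(1+\varepsilon)d$. Then
$$\sum_{z\ne x}\mu(z)\rho(x-z)^{(1+\varepsilon/2)d}>2^{\varepsilon d/2}\mu(x).$$
By Markov's inequality, with probability at least $1-2\cdot2^{-\tau}$, the vectors $z$ for which the conclusion of Lemma 4 holds carry at least half of this sum. In that event,
$$Q_A(Ax)\ge2^{\varepsilon d/2-1}\mu(x).\tag{9}$$

For a fixed $A$, the inputs that a decoder returns correctly have distinct outputs. Those among them that satisfy (9) therefore have total probability at most $2^{1-\varepsilon d/2}\le2\cdot2^{-\tau}$. A randomized decoder is handled by conditioning on its random choices. ∎

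For independent coordinates with a common law $\nu$, the threshold can be expressed through $\nu$ alone. A *progression* is a set
$$G=\{g_1k_1+\dots+g_rk_r:k_j\in\mathbb Z,\ |k_j|\le L_j\},$$
given together with its parameters: $r\ge1$, rational numbers $g_j$, and integers $L_j\ge1$. For $X\sim\nu$, put
$$D(G)=E\log\frac{\nu(X+G)}{\nu(X)},\qquad C(G)=\sum_{j=1}^r\log(L_j\sqrt n),\qquad\delta_n(\nu)=\sup_G\frac{D(G)}{C(G)}.$$
Here $D(G)$ measures the uncertainty left in a coordinate that is known up to an error in $G$. The number $C(G)$ measures how much one equation reveals about such errors.

*Corollary 2:* Let $b=O(\log n)$ and $\mu=\nu^{\otimes n}$, where $\nu$ may depend on $n$. With probability tending to 1,
$$d_\mu(x)=(1+o(1))\,\delta_n(\nu)\,n+O(n/\log^2n),$$
where the implied constant depends on the bound for $b/\log n$.

*Proof:* Put $F_G(x)=\sum_i\log(\nu(x_i+G)/\nu(x_i))$. The terms of this sum are nonnegative, with mean $D(G)$ and second moment $O(b^2)$.

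For the lower bound, fix $G$ with $D(G)/C(G)\ge(1-o(1))\delta_n(\nu)$. By Chebyshev's inequality, $F_G(x)\ge nD(G)-n/\log n$ with probability tending to 1. Every input $z\in x+G^n$ has the form $x+\sum_jg_jw_j$ with integer vectors $w_j$ of norm at most $L_j\sqrt n$. By (1) and subadditivity of entropy, $h(x-z)\le(1+o(1))C(G)$. The weights $\mu(z)/\mu(x)$ of these $z\ne x$ sum to $2^{F_G(x)}-1$. Since $C(G)\ge\frac12\log n$, the lower bound follows.

For the upper bound, apply Lemma 3, with $d=n-1$, to each $z-x\ne0$. Then $r=O(1)$. Discard the $w_j$ with $\|w_j\|^2\le n/\log^2n$. For the others, put $L_j=\lceil\|w_j\|\log n/\sqrt n\rceil$. If any remain, we obtain a progression $G$ that contains all but $O(n/\log^2n)$ coordinates of $z-x$. By (5), it satisfies $h(x-z)\ge(1-o(1))C(G)$. All such progressions belong to a family of size $n^{O(1)}$ that does not depend on $x$.

With probability tending to 1, we have $\nu(x_i)\ge2^{-4b}$ for all $i$, and $F_G(x)\le nD(G)+n/\log n$ for all $G$ in this family. The second assertion follows from Hoeffding's inequality, applied to the terms truncated at $4b$. Summing over the exceptional coordinates, we find that the vectors assigned to $G$ have total weight at most $2^{nD(G)+O(n/\log n)}$.

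If no $w_j$ remains, then $z-x$ has $s=O(n/\log^2n)$ nonzero coordinates. For each $s$, these vectors have total weight at most $n^{O(s)}$, and $h(x-z)\ge\max\{1,\frac12\log s\}$.

Both kinds of vectors therefore contribute $o(1)$ to $\sum_{z\ne x}\rho(x-z)^t\mu(z)/\mu(x)$ when $t=(1+o(1))\delta_n(\nu)n+Mn/\log^2n$, for a suitable $o(1)$ term and a large enough constant $M$. ∎

## IV. RECOVERY FOR DESIGNED AND ADAPTIVE MATRICES

A random matrix uses no knowledge of the input. We now ask how much better a binary matrix can be if it is designed, and if each row may depend on the earlier measurements.

A *strategy* is a program $\Pi$ that chooses a row $a_t\in\{0,1\}^n$ from the answers $a_1\cdot x,\dots,a_{t-1}\cdot x$, and returns an estimate after $d$ answers. Since $\mathcal X$ is finite, every deterministic procedure can be written as such a program. A fixed matrix with a decoder is a special case. Write $\Pi(x)$ for the sequence of answers, and put
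$$\theta=\frac{\log d}{\log n},\qquad\gamma=2-\theta+\varepsilon.$$

*Theorem 3:* Let $\Pi$ be a strategy with $d$ rows.

(i) If $\Pi$ recovers $x\in\mathcal X$, then
$$K(\Pi)\ge K(x)-\Phi_x(\gamma d)-O(1)\ge d^*(x)-\gamma d-O(1).$$

(ii) If $\Pi$ recovers an input drawn from $\mu$ with probability $p$, then the most probable solution for a random binary matrix with $\lceil(\gamma+\varepsilon)d\rceil$ rows is correct with probability at least $p-2\cdot2^{-\tau}$.

Part (i) applies to easily described strategies and to each individual input. Part (ii) allows strategies of any complexity, built with full knowledge of $\mu$. In both cases, when $b=d^{o(1)}$, the saving over a random matrix is at most a factor $2-\theta+o(1)$.

In the proof, online prediction takes the place of the concentration inequality in Lemma 4. The next lemma is the noiseless case of the exponentiated gradient analysis of Kivinen and Warmuth [8].

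*Lemma 5:* Let $w\ne0$ be an integer vector and $L=\|w\|_1$. There is a rule that computes a prediction $\pi_t$ of $a_t\cdot w$ from $L$, the rows $a_1,\dots,a_t$, and the values $a_s\cdot w$ for $s<t$, such that for every sequence of binary rows,
$$\sum_t(a_t\cdot w-\pi_t)^2\le2L^2\ln(2n).$$

*Proof:* Let $p$ be the probability vector of length $2n$ formed from the positive and negative parts of $w/L$. Let $\tilde a_t=(a_t,-a_t)$, so that $a_t\cdot w=L\,\tilde a_t\cdot p$. Starting from the uniform probability vector $q_1$, define
$$\pi_t=L\,\tilde a_t\cdot q_t,\qquad e_t=\tilde a_t\cdot(p-q_t),\qquad q_{t+1}(i)\propto q_t(i)\exp(e_t\tilde a_t(i)).$$
By Hoeffding's lemma, the relative entropy of $p$ with respect to $q_t$, in nats, decreases at step $t$ by
$$e_t\,\tilde a_t\cdot p-\ln\sum_iq_t(i)\exp(e_t\tilde a_t(i))\ge e_t^2/2.$$
This relative entropy is nonnegative and is initially at most $\ln(2n)$. ∎

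*Lemma 6:* Let $x\ne z$ be elements of $\mathcal X$, and suppose that $\Pi(x)$ is defined. Then
$$K(\Pi(x)\mid\Pi,z)\le(\gamma-\varepsilon/2)\,d\,h(x-z).$$

*Proof:* Decompose $x-z$ by Lemma 3. An integer vector $w$ satisfies both $\|w\|_1\le\|w\|^2$ and $\|w\|_1\le\sqrt n\,\|w\|$. Their geometric mean, with weights $1-\theta$ and $\theta$, gives
$$\|w\|_1\le\|w\|^{2-\theta}\sqrt d.$$

Run the rule of Lemma 5 for each $w_j$ along the rows that $\Pi$ chooses on input $x$. Replace each prediction by an integer within distance 1 of it, found by a fixed algorithm. The $d$ errors for $w_j$ then form an integer vector of norm $O(\sqrt b\,\|w_j\|^{2-\theta}\sqrt d)$.

Our description consists of $b$, $d$, $r$, $v_0$, the numbers $g_j$, $\|w_j\|_1$ and $\|w_j\|^2$, and the $r$ error vectors. Its length is at most
$$(2-\theta)\,d\sum_j\log\|w_j\|+O(dr\log b)+O(b\sqrt d),$$
which is within the stated bound by (5).

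The answers are reconstructed in order. The earlier answers determine $a_t$. The predictions and recorded errors then determine each $a_t\cdot w_j$. Finally,
$$a_t\cdot x=a_t\cdot(z+v_0)+\sum_jg_j\,a_t\cdot w_j.$$
∎

*Proof of Theorem 3:* If $\Pi$ recovers $x$, then $x$ is computable from $\Pi$ and $\Pi(x)$. By Lemma 6,
$$K(x)\le K(\Pi)+K(z)+\gamma d\,h(x-z)+O(1)$$
for every $z\ne x$ in $\mathcal X$. The same inequality is trivial for $z=x$. Minimizing over $z$ proves (i).

For (ii), put $Q(y)=\sum_z\mu(z)2^{-K(y\mid\Pi,z)}$, which has total mass at most 1. If $\Pi$ recovers $x$ and $d_\mu(x)>\gamma d$, then Lemma 6 gives
$$Q(\Pi(x))\ge\sum_{z\ne x}\mu(z)\rho(x-z)^{(\gamma-\varepsilon/2)d}>2^{\varepsilon d/2}\mu(x).$$
Recovered inputs have distinct answer sequences, so these inputs have total probability at most $2^{-\varepsilon d/2}$. Hence $d_\mu(x)\le\gamma d$ with probability at least $p-2^{-\tau}$. The bound (8), which holds for any number of rows above $d_\mu(x)$, now gives (ii). ∎

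The factor $2-\theta$ cannot be lowered, even for binary inputs and nonadaptive designs.

*Theorem 4:* Fix $\theta_0\in(0,1)$ and $\beta>0$. As $n\to\infty$, there are distributions $\mu$ on $\{0,1\}^n$ and binary matrices with $d=n^{\theta_0+o(1)}$ rows that allow recovery with probability tending to 1, while
$$d_\mu(x)\ge\frac{2-\theta_0-o(1)}{1+\beta}\,d$$
for every $x$ in the support of $\mu$.

*Proof:* Let $k=\lfloor n^{\theta_0}\rfloor$ and $q=\lfloor n/k\rfloor$. Fix $k$ disjoint blocks of $q$ coordinates. Let $\mu$ be uniform on the $2^k$ binary vectors that are constant on each block and zero elsewhere. By (1), any two of them satisfy $h(x-z)\le\frac12\log n+O(1)$. Hence
$$d_\mu(x)\ge(2-o(1))\frac{k}{\log n}.$$

Now choose independent rows in which the numbers of ones in the blocks are independent and uniform on $\{0,\dots,q\}$. If $x$ and $z$ differ on $s$ blocks, then $a\cdot(x-z)$ is a translate of a sum of $s$ such uniform variables. Every value of this sum has probability at most $c_4/(q\sqrt s)$ [9]. The expected number of other solutions in the support of $\mu$ is therefore at most
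$$\sum_{s=1}^k\binom ks\Big(\frac{c_4}{q\sqrt s}\Big)^d.$$
Take
$$d=\Big\lceil\frac{(1+\beta)k}{\log(q\sqrt k)}\Big\rceil=\frac{(2+o(1))(1+\beta)}{2-\theta_0}\cdot\frac k{\log n}.$$
The terms with $s\ge k/\log k$ sum to at most $2^{k-(1+\beta-o(1))k}$. The other terms sum to at most $2^{o(k)}(c_4/q)^d=2^{-\Omega(k)}$. Both bounds tend to zero, so some matrix of this form has the required property. ∎

For a particular class of inputs the gain may be smaller. Consider binary inputs with $k\le n/2$ ones, where $\log n=k^{o(1)}$. A strategy that recovers all of them needs $d\ge k/\log(k+1)$, because each answer has at most $k+1$ values. Lemma 5, applied to $w=x$, shows that the number of possible answer sequences is at most
$$\big(c_5(1+k\sqrt{\log n/d})\big)^d\le k^{(1/2+o(1))d}.$$
Thus even an adaptive strategy needs $(2-o(1))\log\binom nk/\log k$ rows. By Corollary 1, a random matrix recovers each such input with that many rows, up to a factor $1+o(1)$.

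## V. DISCUSSION AND CONCLUSION

Recovery by minimum complexity was developed further by Jalali, Maleki and Baraniuk [10]. They gave sufficient conditions for the approximate recovery of real signals from Gaussian and subgaussian measurements. Those conditions, like the one in [1], bound the number of measurements in terms of a single complexity parameter. Theorem 1 gives a condition that is both necessary and sufficient, up to the factor $1\pm\varepsilon$, for each input separately. The example after Corollary 1 shows that no condition in terms of $K(x)$ alone can do this for binary matrices.

Sharp thresholds for subset-sum measurements were known for several particular classes of inputs.

- For all binary vectors, the constant in $2n/\log n$ comes from the lower bound of Erdős and Rényi [11] and the constructions of Lindström [12] and of Cantor and Mills [13].
- For sparse binary vectors, the nonadaptive lower bound is due to Djackov [14], and random matrices attain it; see [15].
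- For pooled data with finitely many labels, El Alaoui, Ramdas, Krzakala, Zdeborová and Jordan [16] computed the union bound, and Scarlett and Cevher [17] proved it sharp. This problem fits our setting when the labels are written as distinct powers of $n+1$.

These arguments use the special form of the class. Theorem 2 requires no independence, sparsity or symmetry. Corollary 2 plays the role, for integer sources and binary matrices, that the Rényi information dimension plays for real sources in the work of Wu and Verdú [18].

The closest antecedents of Lemma 3 are the inverse theorems in [5], [6] and [19], which concern polynomially large concentration probabilities. In [5] and [6], most coordinates of $v$ are placed in a small progression. For our purpose the exceptional coordinates must be far fewer than $d$, even when $n$ is superpolynomial in $d$, and the Euclidean norms of the $w_j$ must be controlled with the exact leading exponent. The role of the distance from $\omega v$ to $\mathbb Z^n$ is also familiar from the work of Rudelson and Vershynin [20].

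Our results have three limitations. First, Theorem 1 concerns an input fixed before the matrix is drawn, and does not assert that one matrix recovers all inputs at once. Second, it says nothing about efficient decoding, and both $\hat x$ and $d^*(x)$ are defined through the uncomputable function $K$. Third, some restriction on $b$ is necessary. If $x=(c,0,\dots,0)$ with $c$ an incompressible $b$-bit integer, then $d^*(x)\ge b-O(1)$, although any equation involving the first coordinate reveals $x$. The theorem therefore fails when $b$ is much larger than $d$. We have not determined how far beyond $b=d^{o(1)}$ it remains true.

Within this range, the number of random binary equations needed to make $x$ the simplest solution is $d^*(x)$, up to a factor $1+o(1)$. No decoder with a short description needs asymptotically fewer. No easily described choice of binary equations, adaptive or not, saves more than a factor $2-\log d/\log n+o(1)$.
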